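# Limited-memory SR1 trust region methods can converge to nonstationary points

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem for the subspace limited-memory SR1 trust region method of Wei and Yang assumes bounded Hessian approximations. We ask whether convexity, or the usual SR1 skipping test, makes this assumption unnecessary. We keep their scaling of the initial matrix and assume exact subproblem solutions and exact arithmetic. With memory one, the method converges on every strongly convex function with Lipschitz gradient. With any larger memory, it can converge to a nonstationary point of a $C^\infty$ function whose Hessian is everywhere arbitrarily close to the identity. For a spherical trust region, this failure survives the skipping test with a sufficiently small threshold, and also updates at rejected steps. Without convexity, the spherical method fails even with memory one. For every small initial radius, it stalls from an open set of starting points on a Rayleigh quotient on the 2-sphere.

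**Keywords** Limited-memory SR1 · Trust region method · Subspace method · Riemannian optimization · Global convergence

## 1 Introduction

Consider the problem

$$\min_{x\in\mathcal M} f(x), \tag{1.1}$$

where $f$ is a smooth function on a Riemannian manifold $\mathcal M$, possibly $\mathbb R^d$. Huang, Absil and Gallivan [5] introduced a limited-memory SR1 (LSR1) trust region method for (1.1). Wei and Yang [12] combined it with the subspace technique of [11]. At each iteration their method rebuilds the Hessian approximation $B_k$ from the last $m$ pairs $(s_i,y_i)$, starting from $\gamma_kI$ with $\gamma_k=\|y_{k-1}\|^2/\langle s_{k-1},y_{k-1}\rangle$. They prove global convergence on the assumption that $\|B_k\|$ is bounded.

General trust region theory allows $\|B_k\|$ to grow slowly [9, 10]. Bounds for LSR1 matrices are known when the initial matrix is controlled and every denominator in the rebuilding is safeguarded; a recent statement is [4, Proposition 3.2]. These results leave open the method of [12]. They also leave open the common variant in which each pair is tested once, when it enters the memory. Nonconvergence examples exist for BFGS and L-BFGS with line searches [2, 3], but L-BFGS does converge on uniformly convex problems [7]. We know of no earlier example in which an LSR1 trust region method fails on such a problem.

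In this paper we determine the memory lengths for which strong convexity suffices. Subproblems are solved exactly, over either the ellipsoid of [12] or a ball.

* For $m=1$, the method converges on strongly convex functions with Lipschitz gradient (Theorem 4.1).
* For every $m\ge2$, every $d\ge2$ and all parameter values, it fails on some $C^\infty$ function with condition number arbitrarily close to one (Theorem 4.2).
* For the ball, every pair of the failing run passes the skipping test with a fixed positive threshold. Failure also occurs when the model is updated at rejected steps (Theorem 4.3).
* For the ball, $m=1$, the parameters used in [12] and a small initial radius, an open set of starting points fails on the Rayleigh quotient of $\operatorname{diag}(1,2,3)$ (Theorem 5.1).

In the convex examples we prescribe iterates and gradients first and interpolate afterwards. This device is standard; see [2], and [6] for a smooth strongly convex instance. The new ingredient is that, from suitable states, an arbitrarily small change of one gradient gives the next model a large negative eigenvalue and leaves the method in a state where this can be repeated. All statements concern exact arithmetic.

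Sect. 2 fixes the notation and Sect. 3 states the method. Sect. 4 treats convex problems, and Sect. 5 treats the Rayleigh quotient.

## 2 Notations and definitions

For a unit vector $v$ in an oriented plane, $v^\perp$ is its rotation by $\pi/2$. Put

$$\Gamma(v,w)=\frac{\|w\|^2}{\langle v,w\rangle}.$$

**Definition 2.1** The SR1 update of a symmetric matrix $B$ by a pair $(v,w)$ is

$$U(B;v,w)=B+\frac{rr^T}{\langle r,v\rangle},\qquad r=w-Bv .$$

The number $\langle r,v\rangle$ is its *pivot*. The update is *well defined* if the pivot is nonzero.

The updated matrix maps $v$ to $w$. Neither $U$ nor $\Gamma$ changes when $v$ and $w$ are multiplied by the same nonzero scalar.

We write $g_k$ for the gradient at $x_k$. In $\mathbb R^d$ we set $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$v_k=s_k/\|s_k\|,\qquad w_k=y_k/\|s_k\| .$$

In the plane we also use

$$n_k=v_k^\perp,\qquad b_k=\langle v_{k-1},w_k\rangle-\langle v_k,w_{k-1}\rangle .$$

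On the sphere, the retraction is the exponential map and the vector transport is parallel translation along the step.

## 3 The subspace LSR1 trust region method

### 3.1 The model

Let $B_{i,j}(\gamma)$ be the result of updating $\gamma I$ by the pairs $i,\dots,j$ in this order. The model matrices are $B_0=\gamma_0I$ and

$$B_{k+1}=B_{i,k}(\gamma_{k+1}),\qquad i=\max\{0,k-m+1\},\qquad \gamma_{k+1}=\Gamma(v_k,w_k).$$

When all pivots are nonzero, this equals the compact formula (3.6) of [12]; see [1]. We allow $m=\infty$, which means that no pair is discarded. For $m\ge2$ and $k\ge1$, put $C_k=B_{i,k-1}$ with the same $i$. Then

$$B_{k+1}=U\big(C_k(\Gamma(v_k,w_k));v_k,w_k\big). \tag{3.1}$$

The usual skipping test [8, Sect. 6.2] stores a pair only if

$$|\langle s_k,y_k-B_ks_k\rangle|\ \ge\ \nu\,\|s_k\|\,\|y_k-B_ks_k\| . \tag{3.2}$$

The method of [12] has no such test. A run on which (3.2) always holds is unchanged when the test is added.

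### 3.2 The algorithm

Let the columns of $A_k$ be $g_k$ and the stored vectors $s_i,y_i$, each normalized to unit length. We consider two trust regions:

$$\text{the ellipsoid }\{A_kz:\|z\|\le\Delta\},\qquad\text{the ball }\{s\in\operatorname{range}A_k:\|s\|\le\Delta\}.$$

The ellipsoid is the choice of [12]. If $A_k$ has full row rank, both regions have the form $\{W_k^{1/2}u:\|u\|\le\Delta\}$, with $W_k=A_kA_k^T$ or $W_k=I$. We do not require independent columns. In $\mathbb R^d$ the columns of $A_1$ are always dependent, because $s_0$ is parallel to $g_1-y_0$.

**Algorithm 1** Parameters: $0<\tau_1<\tau_2<1$, $0<c_1<1<c_2$, $\gamma_0>0$, $\Delta_0>0$, $m\ge1$.

1. Let $s_k$ be a global minimizer of $\langle g_k,s\rangle+\frac12\langle B_ks,s\rangle$ over the trust region of radius $\Delta_k$. Ties are broken by any fixed rule.
2. Let $\rho_k$ be the actual decrease of $f$ divided by the predicted decrease.
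3. If $\rho_k<\tau_1$, replace $\Delta_k$ by $c_1\Delta_k$ and return to Step 1.
4. Accept the step. Set $\Delta_{k+1}=c_2\Delta_k$ if $\rho_k>\tau_2$, and $\Delta_{k+1}=\Delta_k$ otherwise.
5. Store $(s_k,y_k)$, form $B_{k+1}$, increase $k$, and repeat unless $g_k=0$.

## 4 Convergence analysis

### 4.1 Memory one

The following identity is elementary; related properties of scaled SR1 updates are studied in [13].

**Lemma 4.1** *Let $\langle s,y\rangle\ne0$, $\gamma=\Gamma(s,y)$ and $u=y-\gamma s\ne0$. Then*

$$U(\gamma I;s,y)=\gamma\Big(I-\frac{uu^T}{\|u\|^2}\Big).$$

*In dimension two this matrix is $yy^T/\langle s,y\rangle$.*

*Proof* The definition of $\gamma$ gives $\langle u,y\rangle=0$. Hence $\|u\|^2=-\gamma\langle u,s\rangle$, and both statements follow. □

If $u=0$, no correction is needed and the matrix is taken to be $\gamma I$.

**Theorem 4.1** *Let $m=1$, and let $f:\mathbb R^d\to\mathbb R$ be strongly convex with Lipschitz gradient. With either trust region, Algorithm 1 reaches the minimizer or converges to it.*

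*Proof* Let $L\ge\gamma_0$ be a Lipschitz constant of the gradient. Convexity gives $\|y_k\|^2\le L\langle s_k,y_k\rangle$, so $0\preceq B_k\preceq LI$ by Lemma 4.1. Steps along $-g_k$ of length at most $\Delta$ are feasible. The predicted decrease is therefore at least $\frac12\|g_k\|\min\{\Delta,\|g_k\|/L\}$. It differs from the actual decrease by at most $L\|s\|^2/2\le3L\Delta^2/2$. Thus every radius $\Delta\le(1-\tau_1)\|g_k\|/(3L)$ gives an accepted step.

If $\inf\|g_k\|>0$, the radii are bounded below and each iteration decreases $f$ by a fixed amount, which is impossible. So $\inf\|g_k\|=0$. Strong convexity and the monotonicity of $f(x_k)$ complete the proof. □

### 4.2 Memory at least two

We work in $\mathbb R^2$ and choose the gradients one at a time. The function constructed at the end will satisfy $0\preceq\nabla^2f\preceq2I$. Its actual decrease along a step $s$ from a point with gradient $g$ then lies in

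$$[-\langle g,s\rangle-\|s\|^2,\ -\langle g,s\rangle].$$

A decision in Step 3 or 4 is called *forced* if it is the same for every value in this interval.

The first lemma shows that a large negative eigenvalue forces a short step and leaves some freedom in its direction.

**Lemma 4.2** *Let $W\succ0$, let $H$ be symmetric, and let $v$ be a unit vector with $\langle g,v\rangle\ne0$. Put $n=v^\perp$. Let $F$ be a finite union of lines through the origin, and let $\bar\Delta>0$. There is a compact set $K$ of unit vectors, disjoint from $F$, with the following property.*

*For every $\delta>0$ there is $M>1/\delta$ such that, whenever $(g_k,W_k,B_k)$ is close enough to $(g,W,H-Mnn^T)$, the iteration started with radius $\bar\Delta$ has only forced decisions, and its accepted step has length less than $\delta$ and direction in $K$.*

*If $\langle Wg,n\rangle\ne0$, then $K$ is an arc. If $W=I$, then $|\langle u,n\rangle|>\sqrt{1-\tau_1}$ for all $u\in K$.*

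*Proof* The substitution $s=W^{1/2}u$ reduces the problem to $W=I$. It replaces $g$ by $W^{1/2}g$, and $v,n$ by unit vectors along $W^{-1/2}v,\ W^{1/2}n$. It rescales $M$ and changes the constant in the $O(\|s\|^2)$ uncertainty of the actual decrease. After changing the signs of $v$ and $n$ if necessary,

$$-g=\|g\|(\cos\Theta_0\,v+\sin\Theta_0\,n),\qquad 0\le\Theta_0<\pi/2 .$$

For $X>0$ consider

$$\max_{\|u\|\le1}\ -\langle g,u\rangle+\tfrac X2\langle n,u\rangle^2. \tag{4.1}$$

Its solutions have the form $u=\cos\Theta\,v\pm\sin\Theta\,n$ with $0\le\Theta\le\pi/2$. The minus sign is possible only if $\Theta_0=0$. The derivative of the objective in $\Theta$ is $\sin\Theta\cos\Theta\,(X-X(\Theta))$, where

$$X(\Theta)=\|g\|\Big(\frac{\cos\Theta_0}{\cos\Theta}-\frac{\sin\Theta_0}{\sin\Theta}\Big).$$

This function increases strictly to $\infty$. Hence each $\Theta\in(\Theta_0,\pi/2)$ is the unique optimal angle for $X=X(\Theta)$. At that solution, the linear term of (4.1) divided by the optimal value is

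$$R=\big(1+\tfrac12\tan(\Theta-\Theta_0)\tan\Theta\big)^{-1},$$

which decreases strictly from $1$ to $0$.

Let $\Theta_*$ and $X_*$ correspond to $R=\tau_1$. Then $\tan^2\Theta_*\ge2(1-\tau_1)/\tau_1$, so $\sin^2\Theta_*>1-\tau_1$. Choose $X\in(c_1X_*,X_*)$ near $X_*$ such that $\tau_1<R<\tau_2$, $\sin^2\Theta>1-\tau_1$, and the solutions of (4.1) avoid $F$. Let $K$ consist of small closed arcs around these solutions.

Put $\Delta=c_1^N\bar\Delta$ and $M=X/\Delta$, and let $N\to\infty$. For fixed $j$, the subproblem of radius $D=c_1^{-j}\Delta$, divided by $D$, converges uniformly to (4.1) with parameter $c_1^{-j}X$. Fix $J$. For large $N$ the trials with $1\le j\le J$ are rejected. The trial with $j=0$ has ratio in $(\tau_1,\tau_2)$ and direction in the interior of $K$.

For $j>J$, the predicted decrease is at least $MD^2/4$ and the actual decrease is at most $\|g\|D$. The ratio is at most $4\|g\|c_1^J/X$, which is less than $\tau_1$ for a suitable $J$.

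Now fix a large $N$. Only finitely many strict inequalities are involved. They persist for nearby data, because the solution set of each subproblem is upper semicontinuous. □

**Lemma 4.3** *Suppose that $v_{l-1},v_l$ are independent and $b_l\ne0$ for $i<l\le j$. Then $B_{i,j}(\gamma)$ is well defined for all but finitely many $\gamma$. If $v$ is not parallel to $v_j$, then $\langle v,B_{i,j}(\gamma)v\rangle$ is a nonconstant rational function of $\gamma$.*

*Proof* Two symmetric matrices that map $v_j$ to $w_j$ differ by a multiple of $n_jn_j^T$. It is therefore enough to show that $B_{i,j}$ is nonconstant. For $j=i$,

$$\langle n_i,B_{i,i}(\gamma)n_i\rangle=\gamma+\frac{\langle w_i,n_i\rangle^2}{\langle w_i,v_i\rangle-\gamma}.$$

For $j>i$, the last pivot $p(\gamma)$ is nonconstant by induction. The last residual has inner product $b_j$ with $v_{j-1}$. Hence

$$\langle v_{j-1},B_{i,j}(\gamma)v_{j-1}\rangle=\langle v_{j-1},w_{j-1}\rangle+b_j^2/p(\gamma),$$

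which is nonconstant. □

By *stage $k$* we mean that $g_0,\dots,g_k$ have been chosen, $B_0,\dots,B_k$ are well defined, and $s_0,\dots,s_k$ have been produced by forced decisions. The next choice is $w_k$, which determines $g_{k+1}$.

**Definition 4.1** Let $k\ge2$ and $H\succ0$. Let $g^+,W^+$ be the values of $g_{k+1},W_{k+1}$ that would result from $w_k=Hv_k$. Stage $k$ is *critical with matrix $H$* if consecutive steps so far are independent, $\langle g^+,v_k\rangle\ne0$, and the applicable condition below holds.

(a) For $m\ge3$: the numbers $b_1,\dots,b_{k-1}$ are nonzero, $H$ is not a multiple of $I$, and $H=C_k(\gamma^*)$. Here $C_k(\gamma^*)$ is well defined, and $\gamma^*$ is a fixed point of $\Phi_k(\gamma)=\Gamma(v_k,C_k(\gamma)v_k)$ with $\Phi_k'(\gamma^*)\ne1$.

(b) For $m=2$: $\langle v_k,v_{k-1}\rangle\ne0$, $\langle W^+g^+,n_k\rangle\ne0$, and $H=\gamma^*I$ with

$$\gamma^*=\frac{\langle v_k,w_{k-1}\rangle}{\langle v_k,v_{k-1}\rangle}>\langle v_{k-1},w_{k-1}\rangle .$$

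**Lemma 4.4** *Let stage $k$ be critical with matrix $H$, and let $M$ be sufficiently large. There is a continuous curve $w(t)$ with $w(0)=Hv_k$ such that, for small $t\ne0$, the choice $w_k=w(t)$ makes $B_{k+1}$ well defined, and*

$$B_{k+1}\to H-Mn_kn_k^T\qquad(t\to0).$$

*In case* (a), *$b_k\ne0$. In case* (b), *$\langle w(t),n_k\rangle=t$.*

*Proof* Write $v=v_k$ and $n=n_k$.

(a) Put $w=C_k(\gamma)v+tn-(t^2/M)v$. By the implicit function theorem, the equation $\Gamma(v,w)=\gamma$ has a continuous solution $\gamma(t)$ with $\gamma(0)=\gamma^*$. By (3.1),

$$B_{k+1}=C_k(\gamma(t))-M\,(n-tv/M)(n-tv/M)^T .$$

Moreover $b_k=t\langle n,v_{k-1}\rangle+O(t^2)\ne0$.

(b) For a constant $\lambda$ to be chosen, put $\gamma=\gamma^*-\lambda t/\langle v,v_{k-1}\rangle$. Let $w=av+tn$, where $a$ is the root near $\gamma^*$ of $a^2+t^2=\gamma a$. Then $\Gamma(v,w)=\gamma$. Set

$$u=w_{k-1}-\gamma v_{k-1},\qquad p=\langle u,v_{k-1}\rangle<0,\qquad q=\langle u,n\rangle .$$

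We have $C_k(\gamma)=\gamma I+uu^T/p$ and $\langle u,v\rangle=\lambda t$. The last residual in (3.1) is therefore

$$-t^2\big(1/a+\lambda^2/p\big)\,v+t\,(1-\lambda q/p)\,n .$$

Let $p_0,q_0$ be the values of $p,q$ at $t=0$. If $\lambda^2<|p_0|/\gamma^*$, the pivot is nonzero for small $t\neq0$, and

$$\langle n,B_{k+1}n\rangle\to\gamma^*+\frac{q_0^2}{p_0}-\frac{(1-\lambda q_0/p_0)^2}{1/\gamma^*+\lambda^2/p_0}.$$

This limit is continuous in $\lambda$ and tends to $-\infty$ at one end, at least, of the admissible interval. Choose $\lambda$ so that it equals $\gamma^*-M$. Since $B_{k+1}v=w\to\gamma^*v$, the claim follows. □

The next lemma is the induction step.

**Lemma 4.5** *Let stage $k$ be critical with matrix $H$, and let $\delta>0$. One can choose $w_k$ so that stage $k+1$ is critical with a matrix $H'$, and*

$$\|w_k-Hv_k\|<\delta,\qquad\|H'-H\|<\delta,\qquad\|s_{k+1}\|<\delta .$$

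*For the ball, one can also arrange that $r=(H'-B_{k+1})v_{k+1}$ satisfies $|\langle r,v_{k+1}\rangle|>\sqrt{1-\tau_1}\,\|r\|$.*

*Proof* Note that $W^+\succ0$, because $v_{k-1}$ and $v_k$ are independent. Let $F$ contain the lines spanned by $v_k$ and $n_k$ and the line orthogonal to $g^+$. We add further lines in each case.

In case (a), we have $C_{k+1}(\gamma)=U(D(\gamma);v_k,w_k)$, where $D=B_{i,k-1}$ and $i=\max\{0,k-m+2\}\le k-1$. Let $Z$ be the set of $\gamma$ at which $D$ is not well defined or $\langle v_k,(H-D(\gamma))v_k\rangle=0$. By Lemma 4.3, $Z$ is finite. Add to $F$ the lines on which $\Gamma(v,Hv)\in Z$. They are finitely many because $H$ is positive definite and not scalar.

In case (b), add the line spanned by $\tilde Wg^+$. Here $\tilde W=I$ for the ball, and $\tilde W=g^+g^{+T}/\|g^+\|^2+2v_kv_k^T$ for the ellipsoid.

Apply Lemma 4.2 to $g^+,W^+,H,v_k$ and $F$, with $\bar\Delta=\Delta_{k+1}$. It gives $K$. For a step bound $\delta'\le\delta$, which may depend on $K$, it then gives $M$. Take $w_k=w(t)$ from Lemma 4.4. For small $t\ne0$ the next decisions are forced, $v_{k+1}\in K$, and $\|s_{k+1}\|<\delta'$. The new value of $g^+$ is arbitrarily close to the old one when $\delta'$ and $t$ are small. So it is not orthogonal to $v_{k+1}$. It remains to verify (a) or (b).

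(a) Both $H$ and $D(\gamma)$ map $v_{k-1}$ to $w_{k-1}$. For $\gamma\notin Z$ their difference thus has rank one, and $U(D(\gamma);v_k,Hv_k)=H$. As $t\to0$, the function $C_{k+1}$ therefore tends to the constant $H$ in $C^1$ on compact subsets of $\mathbb R\setminus Z$. The compact set $\{\Gamma(v,Hv):v\in K\}$ misses $Z$. Consequently $\Phi_{k+1}$ is a contraction of a small interval around $\Gamma(v_{k+1},Hv_{k+1})$ into itself. Let $H'$ be the value of $C_{k+1}$ at its fixed point. Then $H'\to H$, so (a) holds.

(b) The quotient $\langle v,n_k\rangle/\langle v,v_k\rangle$ is bounded and has constant sign on the arc $K$. Give $t$ this sign. Then the new value of $\gamma^*$,

$$\langle w_k,v_k\rangle+t\,\frac{\langle v_{k+1},n_k\rangle}{\langle v_{k+1},v_k\rangle},$$

exceeds $\langle w_k,v_k\rangle$ and tends to the old value. The new $W^+$ equals $I$ for the ball. For the ellipsoid it is arbitrarily close to $\tilde W+2v_{k+1}v_{k+1}^T$. In both cases the new value of $\langle W^+g^+,n_{k+1}\rangle$ is close to $\langle\tilde Wg^+,n_{k+1}\rangle$, which is bounded away from zero on $K$. So (b) holds.

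Finally, $r=M\langle n_k,v_{k+1}\rangle n_k+o(1)$ as $t\to0$. The last assertion follows from the last sentence of Lemma 4.2. □

We now show that a critical stage can be reached from an empty memory.

**Lemma 4.6** *Let $\varepsilon>0$ be small, and then let $G=\|g_0\|$ be large. There is a critical stage 2 with matrix $H_2=I+O(\varepsilon)$ and with $w_j-v_j=O(\varepsilon)$ for $j=0,1$. The steps $s_0,s_1,s_2$ are accepted at the first trial, make angles $O(\varepsilon)$ with $-g_0$, and have lengths in $[\Delta_0/2,\,3c_2^2\Delta_0]$. For the ball, $\langle v_j,w_j-B_jv_j\rangle\ne0$ for $j=0,1,2$ when $w_2=H_2v_2$.*

*Proof* Choose $\alpha\in\{1,1+\varepsilon\}$ different from $\gamma_0$. Put $\varepsilon'=\varepsilon/(2+2c_2)$ and

$$w_0=\alpha v_0+\varepsilon n_0,\qquad w_1=(\alpha+\varepsilon)v_1+\varepsilon'n_1 .$$

The matrix $B_1$ is bounded by Lemma 4.1. We shall see that $v_1-v_0=O(\varepsilon)$. For $|\gamma-\alpha-\varepsilon|\le\varepsilon/2$, both residuals in $B_{0,1}(\gamma)$ are then $O(\varepsilon)$, and the pivots are $\alpha-\gamma$ and $\varepsilon+O(\varepsilon^2)$. Hence

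$$B_{0,1}(\gamma)=I+O(\varepsilon),\qquad \tfrac{d}{d\gamma}B_{0,1}(\gamma)=O(1). \tag{4.2}$$

This covers $B_2$, since $\gamma_2=\alpha+\varepsilon+O(\varepsilon^2)$.

As $G\to\infty$ with a bounded model, the step lies on the boundary, its direction approaches that of $-W_kg_k$, and its ratio tends to $1$. So the first three radii are $\Delta_k=c_2^k\Delta_0$. We measure angles from $v_0=-g_0/G$.

For the ellipsoid, $-W_kg_k/\|g_k\|$ is the sum of the columns of $A_k$, oriented along $v_0$, with weights $1+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$, the limiting angles of $w_0,v_1,w_1,v_2$ are therefore

$$\varepsilon,\qquad\varepsilon/3,\qquad\varepsilon/3+\varepsilon',\qquad\varepsilon/3+\varepsilon'/5 .$$

For the ball, put $t_k=\Delta_k/G$. Up to $O(G^{-2})$, the step has the direction of $-(I-t_kB_k)g_k$, and the angles of $v_1,-g_2,v_2$ are

$$-(t_0+t_1)\varepsilon,\qquad-t_0\varepsilon-t_1\varepsilon',\qquad-t_0\varepsilon-(t_1+t_2)\varepsilon' .$$

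In both cases $v_0,v_1$ are independent, and the angle $\vartheta$ from $v_1$ to $v_2$ is positive and $O(\varepsilon)$. Also $\langle g^+,v_2\rangle\ne0$ for large $G$.

If $m\ge3$, then $C_2(\gamma)v_2=w_1+B_{0,1}(\gamma)(v_2-v_1)$. By (4.2), $\Phi_2=\alpha+\varepsilon+O(\varepsilon^2)$ and $\Phi_2'=O(\varepsilon)$. This gives the fixed point $\gamma^*$. The matrix $H_2=C_2(\gamma^*)$ is not scalar because $H_2v_1=w_1$. Since $b_1=\varepsilon+O(\varepsilon^2)$, condition (a) holds.

If $m=2$, then $\gamma^*=\alpha+\varepsilon+\varepsilon'\tan\vartheta>\langle v_1,w_1\rangle$. For the ball, $\langle g^+,n_2\rangle=\langle g_2,n_2\rangle\ne0$ by the angles above. For the ellipsoid, the limiting angle from $v_2$ to $-W^+g^+$ is $(2\varepsilon'/5-\varepsilon/3)/5+O(\varepsilon^2)\ne0$. So (b) holds.

For the last assertion, the case $j=0$ is $\alpha\ne\gamma_0$. For $j=1$ the inner product tends to $\varepsilon$ as $G\to\infty$. For $j=2$, the residual $(H_2-B_2)v_2$ is orthogonal to $v_1$, so it suffices to show that it is nonzero. If $m=2$, this holds because $B_2v_2-w_1\to0$ and $H_2$ is scalar.

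If $m\ge3$, a zero residual would give $B_{0,1}(\gamma^*)=B_{0,1}(\gamma_2)$. As $G\to\infty$, the derivative of $\langle n_0,B_{0,1}(\gamma)n_0\rangle$ tends uniformly to $1+\varepsilon^2/(\alpha-\gamma)^2>0$. Thus $\gamma^*=\gamma_2$, that is, $\Gamma(v_2,B_2v_2)=\Gamma(v_1,B_2v_1)$. But $v_1$ stays away from the eigenvectors of $B_2$, which are the critical points of $v\mapsto\Gamma(v,B_2v)$, and $0<\vartheta\to0$. This is a contradiction. □

We can now prove the main result.

**Theorem 4.2** *Let $d\ge2$, $2\le m\le\infty$ and $0<\epsilon<1$. Fix any parameters of Algorithm 1 and either trust region. There are $f\in C^\infty(\mathbb R^d)$ and $x_0$ such that*

$$\|\nabla^2f(x)-I\|\le\epsilon\quad\text{for all }x,$$

*every $B_k$ is well defined, and the iterates converge to a point $x_\infty$ with*

$$\|\nabla f(x_\infty)\|\ge(1-\epsilon)\|\nabla f(x_0)\|>0 .$$

*For the ball,* (3.2) *holds for all $k$ with some $\nu>0$, and for all $k\ge3$ with $\nu=\sqrt{1-\tau_1}$.*

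*Proof* It suffices to treat $d=2$. For larger $d$, add $\frac12\|x'\|^2$ in the remaining variables and start with $x'=0$.

Start from Lemma 4.6 and apply Lemma 4.5 for $k=2,3,\dots$. At stage $k$, take $\delta$ smaller than $\|s_k\|/10$ and smaller than

$$\varepsilon_k=\varepsilon\,2^{-k}\min\{1,\|s_2\|,\dots,\|s_k\|\}^k .$$

For the ball, also take $\delta$ so small that the strict inequality for the $k$th residual, given by Lemma 4.5 or 4.6, survives the replacement of $H_kv_k$ by $w_k$. This yields the statements about (3.2).

We have $\sum_{j\ge k}\varepsilon_j\le2\varepsilon_k$. Hence $H_k\to H=I+O(\varepsilon)$, and $\|w_k-Hv_k\|\le3\varepsilon_k$ for $k\ge2$. The steps decrease geometrically, so $x_k\to x_\infty$ and $g_k\to g_\infty$. Define

$$e_k=g_k-g_\infty-H(x_k-x_\infty)=-\sum_{j\ge k}\|s_j\|\,(w_j-Hv_j).$$

Then $\|e_k\|\le6\varepsilon_k\|s_k\|$ for $k\ge2$, and $\|e_k\|=O(\varepsilon)\|s_k\|$ for $k=0,1$.

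The first three steps are nearly parallel and have comparable lengths. For $k\ge2$, all iterates after $x_k$ lie within $\|s_k\|/9$ of $x_{k+1}$. So the discs with centres $x_k$ and radii $r_k=c\|s_k\|$ are disjoint for some $c>0$ that depends only on $c_2$. Let $\chi$ be smooth, supported in the unit disc and equal to $1$ near $0$. Set

$$f(x)=\langle g_\infty,x-x_\infty\rangle+\tfrac12\langle H(x-x_\infty),x-x_\infty\rangle+\sum_{k\ge0}\chi\Big(\frac{x-x_k}{r_k}\Big)\langle e_k,x-x_k\rangle. \tag{4.3}$$

For $k\ge2$, the derivatives of order $j$ of the $k$th term are bounded by a constant depending on $j$ times $\varepsilon_k\|s_k\|^{2-j}$. This is summable in $k$ for each $j$, so $f\in C^\infty$. The same bounds give $\nabla^2f=I+O(\varepsilon)$ uniformly, and by construction $\nabla f(x_k)=g_k$.

For small $\varepsilon$ the Hessian bound of the theorem holds. All decisions were forced, so Algorithm 1 applied to $f$ produces exactly these iterates. Finally, $\|g_\infty-g_0\|=O(\Delta_0)$, which is less than $\epsilon G$ for large $G$. □

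The test (3.2) does not prevent this failure because it examines $B_k$, whereas (3.1) updates $C_k(\gamma_{k+1})$. The case $m=\infty$ shows that rescaling alone is enough, even if no pair is ever discarded.

### 4.3 Updates at rejected steps

SR1 trust region methods often update the model after rejected steps too [8, Sect. 6.2]. Consider the variant of Algorithm 1 that stores $(s,\nabla f(x+s)-\nabla f(x))$ and rebuilds the model after every trial. The index $k$ now counts trials.

**Theorem 4.3** *For the ball, Theorem 4.2 also holds for this variant. In the example, every trial after the third is rejected.*

*Proof* Lemma 4.6 is unaffected. From then on we keep the iterate at $x_3$. Thus $\Delta_k=c_1^{k-3}\Delta_3$ and $g^+=g_3$ for $k\ge3$. In Definition 4.1, replace $\langle g^+,v_k\rangle\ne0$ by

$$|\langle g^+,v_k\rangle|\ne\Delta_{k+1}|\langle Hv_k,n_k\rangle|. \tag{4.4}$$

This holds at stage 2 for large $G$. To preserve it, add to $F$ the lines on which $|\langle g^+,v\rangle|=\Delta_{k+2}|\langle Hv,v^\perp\rangle|$. They are finitely many, since they are given by zeros of nonzero trigonometric polynomials.

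We replace Lemma 4.2 by the following argument. Fix $\Delta=\Delta_{k+1}$ and let $M\to\infty$ in the model $H-Mn_kn_k^T$. Its minimizers $s$ lie on the boundary and approach $\pm\Delta n_k$. With the multiplier $\sigma\ge0$, they satisfy

$$(\langle Hv_k,v_k\rangle+\sigma)\langle s,v_k\rangle=-\langle g^+,v_k\rangle-\langle Hv_k,n_k\rangle\langle s,n_k\rangle .$$

By (4.4), $\langle s,v_k\rangle\ne0$ for large $M$. So the directions approach $\pm n_k$ without reaching them, and they eventually avoid $F$. In case (b) the minimizer is unique, because $H$ is scalar and $\langle g^+,n_k\rangle\ne0$. The predicted decrease tends to infinity, so rejection is forced. Fix a large $M$ and let $K$ be a small closed neighbourhood of the minimizing directions.

The proof of Lemma 4.5 now applies, except for the bound $\|s_{k+1}\|<\delta$. In that proof the bound served only to keep $g^+$ nearly constant, which is now automatic.

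Choose the tolerances $\varepsilon_k$ as before. Use (4.3) with $x_\infty=x_3$ and $g_\infty=g_3$, and with corrections centred at $x_0,x_1,x_2$ and at $x_3+s_k$ for $k\ge3$. At $x_3+s_k$ the correction vector is $y_k-Hs_k$, of norm at most $3\varepsilon_k\|s_k\|$.

The points $x_3+s_k$ lie at distances $\Delta_k$ from $x_3$, in the half-plane $\langle g_3,x-x_3\rangle\le0$. The points $x_0,x_1,x_2$ lie at distance at least $\Delta_0/4$ from that half-plane. Discs of radii $c\|s_k\|$ are therefore again disjoint, for some $c$ depending on $c_1$ and $c_2$. The estimates following (4.3) complete the proof. □

## 5 The Rayleigh quotient on the sphere

The functions of Sect. 4 are finely tuned. We now give a standard problem on which failure is stable under perturbation of the starting point. It is the Brockett problem of [12] with $n=3$ and $p=1$. We take the values of $\tau_1,\tau_2,c_1,c_2$ used there.

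**Theorem 5.1** *Let $f(x)=x_1^2+2x_2^2+3x_3^2$ on the unit sphere. Apply Algorithm 1 with the ball and*

$$m=1,\quad\gamma_0=1,\quad\tau_1=0.1,\quad\tau_2=0.75,\quad c_1=1/4,\quad c_2=2 .$$

*For every sufficiently small $\Delta_0$ there is a nonempty open set of starting points from which the iterates converge to a point with $\|\operatorname{grad}f\|>1$. Every pair satisfies* (3.2) *with $\nu=1/3$.*

*Proof* Introduce latitude $\theta$ and longitude $\varphi$ by

$$(x_3-x_1)/\sqrt2=\sin\theta,\qquad(x_3+x_1)/\sqrt2=\cos\theta\cos\varphi,\qquad x_2=\cos\theta\sin\varphi .$$

Then $f=2+\sin2\theta\cos\varphi$. Put

$$G=2\cos\varphi,\qquad h=-2\sin\varphi,\qquad\eta=4G^2/h^2-2 .$$

We work where $0<\varphi<\pi/2$, $0.01<\eta<0.02$, and $\theta>0$ is small. There $G>1$. In the orthonormal frame $e_1=\partial_\theta$, $e_2=\partial_\varphi/\cos\theta$,

$$\operatorname{grad}f=\begin{pmatrix}G\\h\theta\end{pmatrix}+O(\theta^2),\qquad\operatorname{Hess}f=\begin{pmatrix}-4G\theta&h\\h&O(\theta)\end{pmatrix}+O(\theta^2).$$

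Along a step of length $O(\theta)$, this frame is parallel up to $O(\theta^2)$.

Consider a step of length $\Delta\le\theta/2$ in the direction $-(1,\psi)$, where $\psi=O(\theta)$. Integrating the Hessian along it gives $w=-he_2+O(\theta)$ and

$$\langle v,w\rangle=-4G(\theta-\Delta/2)+2h\psi+O(\theta^2). \tag{5.1}$$

We show that the run alternates between two kinds of steps. The terms $o(1)$ below tend to zero uniformly as $\theta\to0$.

*Oblique steps.* Suppose that the previous step had the form just described and gave $\gamma=-G/\ell$, where $\ell$ is positive and of order $\theta$. By Lemma 4.1, $B=\gamma(e_2e_2^T+O(\theta))$. Let the radius be $X\ell$, with $X$ bounded and at least $1.07$. The subproblem, rescaled to the unit disc, is

$$\min_{\|u\|\le1}\ u_1-\tfrac X2u_2^2+o(1).$$

Its solutions and its ratio satisfy

$$u=\big(-1/X,\ \pm\sqrt{1-X^{-2}}\big)+o(1),\qquad\rho=\frac2{1+X^2}+o(1).$$

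So a trial is accepted if $X\le4.3$ and rejected if $X\ge4.4$. If the first trial has $X\ge1.3$, the accepted one has $1.07\le X\le4.4$. It lowers the latitude by $\ell(1+o(1))$. Its direction $u$ satisfies $|u_1|>0.22$ and $|u_2|>0.35$.

*Gradient steps.* The pair of an oblique step has $w=h(u_2,u_1)+O(\theta)$. By Lemma 4.1, the next model is

$$B=\frac h2\begin{pmatrix}u_2/u_1&1\\1&u_1/u_2\end{pmatrix}+O(\theta).$$

It is bounded, and its off-diagonal entry is $h/2+O(\theta)$ whatever $u$ is. Suppose that the current latitude and radius satisfy

$$0.75\,\eta\theta\le\Delta\le\theta/2 . \tag{5.2}$$

The step lies on the boundary and has ratio $1+o(1)$, so the radius doubles. Its direction is that of $-(g-(\Delta/G)Bg)+O(\theta^2)$. Hence $\psi=h(\theta-\Delta/2)/G+O(\theta^2)$. Substituting in (5.1) gives the next scaling $\gamma=-G/\ell$, with

$$\ell=\eta\,(\theta-\Delta/2)(1+o(1)).$$

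By (5.2), the next trial has $X=2\Delta/\ell\in[1.3,140]$. An oblique step therefore follows. Let $\theta'$ and $\Delta'$ be the latitude and the radius after it. Then

$$0.47\,\theta\le\theta'\le0.993\,\theta,\qquad1.07\,\ell\le\Delta'\le8.8\,\ell\le0.18\,\theta .$$

Since $\theta'\le\theta-\Delta/2$ and $\eta$ changes by $O(\theta)$, these inequalities restore (5.2).

*The start.* Let $x_0$ lie in the open set where

$$0.012<\eta<0.018,\qquad0.4\,\eta\theta<\Delta_0<0.6\,\eta\theta .$$

The first step follows $-g_0$ to the boundary and doubles the radius. Here $\psi=h\theta/G+O(\theta^2)$, so (5.1) gives

$$\ell=\big(\eta\theta-(1+\eta/2)\Delta_0\big)(1+o(1)).$$

Thus $X=2\Delta_0/\ell\in[1.3,3.1]$, and an oblique step is accepted at the first trial. The radius is then $2\Delta_0$ or $4\Delta_0$, so (5.2) holds.

The latitude now decreases geometrically, and the total length of the run is $O(\theta_0)=O(\Delta_0)$. For small $\Delta_0$ the run therefore stays in the region $0.01<\eta<0.02$, which justifies the induction. It converges to a point of the equator, where $\|\operatorname{grad}f\|=G>1$.

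It remains to check (3.2). Asymptotically, the residual is parallel to $e_2$ on an oblique step, and to $(-u_2,u_1)$ on the following gradient step. In both cases the absolute value of its cosine with the step is $|u_2|+o(1)>1/3$. On the first step this cosine is $(1+h^2)^{-1/2}+o(1)>1/3$. □
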